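\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Existence of the value and the duality gap for zero-sum stochastic linear quadratic differential games with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study when a zero-sum stochastic linear quadratic (SLQ) differential game with Markovian jumps has a value, if its criterion is convex-concave but not uniformly so. For arbitrary bounded coefficients, the gap between the open-loop upper and lower values is the best constant in an inequality for the homogeneous optimality system. We derive algebraic tests for two classes of singular games. First, suppose that convexity-concavity is uniform in the state and in the controlled volatility, and that the cost-free controls satisfy a structural assumption. Then an open-loop or closed-loop value exists at every initial pair if and only if a bracket between the two players vanishes in every regime. Second, a deterministic game with constant coefficients, whose upper and lower values are finite at every state, has a value at every state if and only if its Popov function passes a test at infinity. Singularities of every order are allowed here. Finally, we show that Zhang's minimax theorem fails for stochastic games with time-dependent coefficients, even with control weight $\operatorname{diag}(I,-I)$ and no control in the diffusion.

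\section{Introduction}

\subsection{Basic notation and problem formulation}

We use the model of Wu, Li and Zhang \cite{WLZ}. Let $W$ be a scalar Brownian motion and $\alpha$ an independent Markov chain on $\mathcal S=\{1,\dots,L\}$ with bounded generator $[\pi_{ij}(t)]$. Let $\mathbb F$ be their augmented filtration. For $k=1,2$, Player $k$ chooses $u_k\in\U_k=L^2_{\mathbb F}(0,T;\R^{m_k})$. We write $u=(u_1,u_2)\in\U=\U_1\times\U_2$, regard each $\U_k$ as a subspace of $\U$, and denote $L^2$ norms by $\|\cdot\|$. The state equation is
\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\quad\alpha(0)=i.
\end{equation}
Player 1 minimizes, and Player 2 maximizes,
\begin{equation}\label{cost}
\begin{aligned}
J(x,i;u)=\E\Big\{&\int_0^T\big[\ip{QX}X+2\ip{SX}u+\ip{Ru}u+2\ip qX+2\ip\rho u\big]dt\\
&+\ip{GX(T)+2g}{X(T)}\Big\}.
\end{aligned}
\end{equation}
The matrices are evaluated at $(t,\alpha(t))$, and $G$ at $\alpha(T)$. The blocks belonging to the players are $B_k,D_k,S_k,R_{kl},\rho_k$. Two assumptions are in force throughout.

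\medskip\noindent
\textbf{(A1)} $A,B,C,D$ are bounded measurable functions of $(t,i)$, and $b,\sigma\in L^2_{\mathbb F}$.

\noindent
\textbf{(A2)} $Q,S,R$ are bounded measurable functions of $(t,i)$, the matrices $Q,R,G$ are symmetric, $q,\rho\in L^2_{\mathbb F}$, and $g\in L^2_{\mathcal F_T}$.

\medskip
The game is \emph{homogeneous} if $b,\sigma,q,\rho,g$ vanish, and its criterion is then denoted by $J^0$. The \emph{open-loop upper and lower values} are
\[
V^+(x,i)=\inf_{u_1}\sup_{u_2}J(x,i;u),\qquad V^-(x,i)=\sup_{u_2}\inf_{u_1}J(x,i;u).
\]
The \emph{closed-loop} values $V^\pm_{\rm cl}$ are defined in the same way, except that the player in the outer optimization chooses a strategy $u_k=\Theta_k(t,\alpha(t))X+\nu_k$, with $\Theta_k(\cdot,j)\in L^2(0,T)$ and $\nu_k\in\U_k$. Controls are special strategies, and any two strategies produce admissible controls. Hence
\begin{equation}\label{order}
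V^-\le V^-_{\rm cl}\le V^+_{\rm cl}\le V^+ .
\end{equation}

\noindent\textbf{Problem (M-V).} Decide when the game \emph{has a value} at $(x,i)$, that is, when $V^+(x,i)$ and $V^-(x,i)$ are finite and equal.

\medskip
For $v\in\U_k$ put $\cE_k(v)=(-1)^{k+1}J^0(0,i;v)$, and let $X$ be the corresponding homogeneous state with $X(0)=0$. Each condition below is required for $k=1,2$, all $v\in\U_k$ and all $i\in\mathcal S$, with some $\lambda>0$.

\medskip\noindent
\textbf{Condition (CC).} $\cE_k(v)\ge0$.

\noindent
\textbf{Condition (SCC).} $\cE_k(v)\ge\lambda\big(\E|X(T)|^2+\|X\|^2+\|Dv\|^2\big)$.

\noindent
\textbf{Condition (UCC).} $\cE_k(v)\ge\lambda\|v\|^2$.

\medskip
We have (UCC)$\Rightarrow$(SCC)$\Rightarrow$(CC). Condition (CC) is necessary for $V^\pm$ to be finite in every regime, because a control violating it can be scaled up. Condition (SCC) allows $R=0$. When $D=0$, it says exactly that (CC) survives small perturbations of $Q$ and $G$.

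\subsection{Brief history and contributions of this paper}

Deterministic linear quadratic games go back to Ho, Bryson and Baron \cite{HBB}; see also Bernhard \cite{Be}. For uniformly definite control weights, Zhang \cite{Zh} proved that finite upper and lower values are equal and are attained at a saddle point. Delfour \cite{De} refined this result. Games in which the minimizer's weight is singular were treated by Stoorvogel \cite{St} and by Shinar, Glizer and Turetsky \cite{SGT}.

For SLQ games, Mou and Yong \cite{MY} developed the Hilbert space method, and Sun and Yong \cite{SY} characterized open-loop and closed-loop saddle points. Sun \cite{Sun} solved the Riccati equation under (UCC), and Wu, Li and Zhang \cite{WLZ} did the same for the coupled differential Riccati equations (CDREs) of the switching model. Later work such as \cite{LWZ,TLX} retains (UCC). Under (CC), Sun, Wang and Wu \cite{SWW} characterized the existence of a saddle point by a perturbation method. The existence of a \emph{value} is a different question. Sun \cite[Example 3.2]{Sun} found a game with finite but unequal values, and attributed the contrast with Zhang's theorem to the noise and to the degenerate weights. We know of no earlier criterion that separates the two outcomes.

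Our contributions are as follows.

(i) Under (CC) alone, we give a formula for $V^+-V^-$, and hence a necessary and sufficient condition for Problem (M-V) (Theorem \ref{gap}). We then find an inequality that holds exactly when finite values coincide in the game and in all its finite-dimensional extensions (Theorem \ref{minimax}).

(ii) Under (SCC) and the structural assumption (A3) of Section \ref{s4}, the homogeneous game has a value at all $(x,i)$ if and only if
\[
S_1B_2=B_1^\top S_2^\top\quad\text{on the cost-free controls, in every regime}
\]
(Theorem \ref{bracket}). If this equation fails, closed-loop strategies do not remove the gap. The solutions of the regularized CDREs then have no joint limit as the two players' penalties vanish.

(iii) For deterministic games with constant coefficients, and with finite upper and lower values at all states, we decide whether a value exists at all states, with no nondegeneracy assumption (Theorem \ref{freq}). The test does not involve $T$ or $G$.

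(iv) Noise alone destroys Zhang's theorem. There is a game with $R=\operatorname{diag}(I,-I)$, $S=0$ and $D=0$ whose values are finite at every initial state but are not always equal (Theorem \ref{counter}). For such weights and $D=0$, the conclusion returns if finiteness is required at every initial time (Proposition \ref{alltimes}).

For stochastic games outside the class in (ii), our characterization is the one in (i), which is not algebraic.

Several tools are classical. The bracket in (ii) is a two-player analogue of Goh's condition \cite{Goh}. Polynomial impulses come from singular control \cite{HS}. Theorem \ref{gap} uses the range argument of Douglas \cite{Do}, and the inequality in Theorem \ref{minimax} weakens the sector condition for forms \cite{Ka}.

Section \ref{s2} contains preliminaries. Sections \ref{s3}--\ref{s6} prove (i)--(iv) in order, and Section \ref{s7} gives examples.

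\section{Preliminaries}\label{s2}

The letter $K$ denotes a finite constant that may change from line to line. Fix the initial regime $i$. For $v\in\U$ consider the decoupled system
\begin{equation}\label{fbsde}
\begin{cases}
dX=(AX+Bv)\,dt+(CX+Dv)\,dW,& X(0)=0,\\
dY=-(A^\top Y+C^\top Z+QX+S^\top v)\,dt+Z\,dW+\Gamma\cdot d\widetilde N,& Y(T)=GX(T),
\end{cases}
\end{equation}
where $\widetilde N$ consists of the compensated jump processes of $\alpha$. Put
\[
Mv=B^\top Y+D^\top Z+SX+Rv .
\]
By It\^o's formula, $M$ is bounded and self-adjoint on $\U$, and
\begin{align}
J(x,i;v)&=\ip{Mv}v+2\ip fv+J(x,i;0),\label{rep}\\
\ip fv&=\ip x{Y(0)}+\E\ip g{X(T)}+\E\int_0^T\big[\ip bY+\ip\sigma Z+\ip qX+\ip\rho v\big]dt.\label{lin}
\end{align}
Under (CC), the blocks of $M$ satisfy $M_{11}\ge0\ge M_{22}$. Define
\begin{gather*}
\cE(v)=\cE_1(v_1)+\cE_2(v_2),\qquad \cC(v_1,v_2)=\ip{M_{12}v_2}{v_1},\\
[v_1]_1^2=\cE_1(v_1)+\|M_{21}v_1\|^2,\qquad [v_2]_2^2=\cE_2(v_2)+\|M_{12}v_2\|^2 .
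\end{gather*}
Since $\|M_{kk}v_k\|^2\le K\cE_k(v_k)$, we have
\begin{equation}\label{equiv}
K^{-1}\big([v_1]_1^2+[v_2]_2^2\big)\le\cE(v)+\|Mv\|^2\le K\big([v_1]_1^2+[v_2]_2^2\big).
\end{equation}

The CDREs of the game are
\begin{equation}\label{cdre}
\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q+\textstyle\sum_j\pi_{ij}P(\cdot,j)\\
&\quad-(PB+C^\top PD+S^\top)(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S)=0,
\end{aligned}
\end{equation}
with $P(T,i)=G(i)$. The following is contained in \cite[Theorems 4.1 and 5.1, Corollary 5.1]{WLZ}.

\begin{lemma}\label{source}
Under (UCC), the system \eqref{cdre} has a solution on $[0,T]$ with $(-1)^{k+1}(R_{kk}+D_k^\top PD_k)$ uniformly positive definite. The homogeneous game has an open-loop saddle point at every $(x,i)$, with value $\ip{P(0,i)x}x$.
\end{lemma}

Under (CC), the criterion $J^0+\varepsilon_1\|u_1\|^2-\varepsilon_2\|u_2\|^2$ satisfies (UCC) for $\varepsilon_1,\varepsilon_2>0$. Let $P^{\varepsilon_1,\varepsilon_2}$ be the corresponding solution, and put $V^{\varepsilon_1,\varepsilon_2}=\ip{P^{\varepsilon_1,\varepsilon_2}(0,i)x}x$. The next result sharpens \cite[Proposition 3.5]{Sun}.

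\begin{proposition}\label{limits}
For a homogeneous game satisfying (CC),
\[
V^+=\lim_{\varepsilon_1\downarrow0}\lim_{\varepsilon_2\downarrow0}V^{\varepsilon_1,\varepsilon_2},\qquad
V^-=\lim_{\varepsilon_2\downarrow0}\lim_{\varepsilon_1\downarrow0}V^{\varepsilon_1,\varepsilon_2}.
\]
The game has a value at $(x,i)$ if and only if the joint limit exists and is finite. If $V^\pm(\cdot,i)$ are finite on $\R^n$, then $V^\pm(x,i)=\ip{P^\pm(i)x}x$ for symmetric matrices $P^\pm(i)$.
\end{proposition}

\begin{proof}
By monotonicity, the first inner limit is $\sup_{u_2}\inf_{u_1}(J^0+\varepsilon_1\|u_1\|^2)$. A continuous convex-concave function on a product of Hilbert spaces satisfies the minimax equality if it is coercive in the first variable for one value of the second \cite[Chapter VI, Proposition 2.3]{ET}. We may therefore exchange $\sup$ and $\inf$. Taking the infimum over $\varepsilon_1$ gives $V^+$. The formula for $V^-$ is symmetric.

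The second assertion follows because $V^{\varepsilon_1,\varepsilon_2}$ lies between the two inner limits. If $V^\pm$ are finite, so are the inner limits, and finite pointwise limits of quadratic forms are quadratic.
\end{proof}

\begin{lemma}\label{shift}
Let $F_1,F_2:\R^n\to\R$ and $\xi_k,\eta_k\in\R^n$ satisfy
\begin{equation}\label{trans}
F_k(x+\xi_k)=F_k(x)+\ip{\eta_k}{2x+\xi_k},\qquad x\in\R^n,\quad k=1,2.
\end{equation}
If $F_1=F_2$, then $\ip{\xi_1}{\eta_2}=\ip{\eta_1}{\xi_2}$. If $F_k(x)=\ip{P_kx}x$ with $P_k$ symmetric, then $P_k\xi_k=\eta_k$.
\end{lemma}

\begin{proof}
For the first assertion, pass from $0$ to $\xi_1+\xi_2$ in the two possible orders. For the second, compare the terms that are linear in $x$.
\end{proof}

\section{The open-loop value}\label{s3}

The proofs in this section use only \eqref{rep} and $M_{11}\ge0\ge M_{22}$. They apply to every continuous convex-concave quadratic game on Hilbert spaces.

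\begin{theorem}\label{gap}
Let (CC) hold and fix $(x,i)$. Let $\Delta\in[0,\infty]$ be the infimum of the numbers $\gamma\ge0$ for which there is a $K$ with
\begin{equation}\label{obs}
|\ip fv|^2\le\gamma\,\cE(v)+K\|Mv\|^2,\qquad v\in\U .
\end{equation}
Then $V^+(x,i)$ and $V^-(x,i)$ are both finite if and only if $\Delta<\infty$, and in that case
\[
V^+(x,i)-V^-(x,i)=\Delta .
\]
Thus a value exists if and only if \eqref{obs} can be satisfied for every $\gamma>0$. A saddle point exists if and only if it can be satisfied for $\gamma=0$.
\end{theorem}

\begin{proof}
For $u,v\in\U$,
\[
J(x,i;u_1,u_2+v_2)-J(x,i;u_1-v_1,u_2)=2\ip{Mu+f}v-\cE(v).
\]
Let $\gamma(u)$ be the supremum of this expression over $v$. By scaling $v$, it is the least $\gamma$ such that $|\ip{Mu+f}v|^2\le\gamma\cE(v)$ for all $v$. The left side shows that $\inf_u\gamma(u)$ equals $V^+-V^-$ if both values are finite, and equals $\infty$ otherwise. Also, $u$ is a saddle point exactly when $\gamma(u)=0$.

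If $\gamma(u)<\infty$, then $|\ip fv|\le\sqrt{\gamma(u)\cE(v)}+\|u\|\|Mv\|$. This gives \eqref{obs} for all $\gamma>\gamma(u)$, and for $\gamma=0$ if $\gamma(u)=0$.

Conversely, assume \eqref{obs} and put $M_0=\operatorname{diag}(M_{11},-M_{22})$. By the Riesz theorem there are $h,h'$ in the unit ball of $\U$ such that
\[
\ip fv=\sqrt\gamma\,\ip h{M_0^{1/2}v}+\sqrt K\,\ip{h'}{Mv},\qquad v\in\U.
\]
Then $u=-\sqrt Kh'$ satisfies $\gamma(u)\le\gamma$.
\end{proof}

For a homogeneous game, the left side of \eqref{obs} is $|\ip x{Y(0)}|^2$. We now introduce an interaction condition that does not involve $x$ or the inhomogeneous terms.

\medskip\noindent
\textbf{Condition (IC).} There is a $K$ such that $|\cC(v_1,v_2)|\le K[v_1]_1[v_2]_2$ for all $v\in\U$.

\begin{lemma}\label{codim}
Let (CC) hold. If the inequality in (IC) holds on $E_1\times E_2$, where each $E_k\subset\U_k$ is a subspace of finite codimension, then (IC) holds.
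\end{lemma}

\begin{proof}
The form $\cC$ is separately continuous for the seminorms $[\cdot]_k$, because
\begin{equation}\label{sep}
|\cC(v_1,v_2)|\le\min\big\{[v_1]_1\|v_2\|,\ \|v_1\|[v_2]_2\big\}.
\end{equation}
So we may replace $E_k$ by its $[\cdot]_k$-closure. The quotient $\U_k/E_k$ is then a finite-dimensional normed space. Hence $v_k=v_k^0+\sum_j\ell_{kj}(v_k)e_{kj}$, where $v_k^0\in E_k$, the sum is finite, the vectors $e_{kj}$ are fixed, and the functionals $\ell_{kj}$ are $[\cdot]_k$-bounded. Apply the hypothesis to $\cC(v_1^0,v_2^0)$, and \eqref{sep} to the remaining terms.
\end{proof}

A \emph{finite extension} of the game is a continuous convex-concave quadratic game on $(\U_1\times\R^{d_1})\times(\U_2\times\R^{d_2})$, $d_k\ge0$, whose quadratic part restricts to $\ip{Mu}u$ on $\U$. Its linear part is arbitrary. In other words, each player receives finitely many additional decisions.

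\begin{theorem}\label{minimax}
Let (CC) hold and fix $i$. Condition (IC) holds if and only if every finite extension with finite upper and lower values has a value. In particular, under (IC), finite values $V^\pm(x,i)$ are equal, whatever $x$ and the inhomogeneous terms are.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} On $\U_k$, the seminorm of an extension dominates $[\cdot]_k$. By Lemma \ref{codim}, every extension inherits (IC). It is therefore enough to treat \eqref{rep} with an arbitrary $f$.

Suppose that $0<\Delta<\infty$. Since \eqref{obs} fails for $\gamma=\Delta/2$ and every $K$, there is a sequence with
\begin{equation}\label{null}
\ip f{v^N}=1,\qquad\sup_N\cE(v^N)<\infty,\qquad\|Mv^N\|\to0 .
\end{equation}
Let $\widehat\U$ be the Hilbert completion of $\U$ for the seminorm $(\cE(v)+\|Mv\|^2)^{1/2}$, with null vectors factored out. Both $\cE$ and $M:\U\to\U$ extend continuously to $\widehat\U$. So does $\ip f\cdot$, because $\Delta<\infty$. By (IC) and \eqref{equiv}, so does the bilinear form
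\[
a(v,v')=\ip{Mv}{(v_1',-v_2')},
\]
which satisfies $a(v,v)=\cE(v)$.

Let $\hat v$ be a weak limit point of $(v^N)$ in $\widehat\U$. Then $M\hat v=0$ and $\ip f{\hat v}=1$. The first equation gives $a(\hat v,v')=0$ for $v'\in\U$. By density, $\cE(\hat v)=a(\hat v,\hat v)=0$. Hence $\hat v=0$, a contradiction.

\emph{Necessity.} Suppose that (IC) fails. By Lemma \ref{codim}, it fails on every product of subspaces of finite codimension. We can thus choose $z^j=(z^j_1,z^j_2)$, $j\ge1$, inductively so that
\[
\cC(z_1^j,z_2^j)=1,\qquad[z^j_k]_k\le2^{-j},\qquad\ip{Mz^j_k}{z^{j'}_l}=0\quad(j\ne j',\ k,l=1,2).
\]
The series $\varphi=-\sum_jMz^j$ converges in $\U$, and $\ip{\varphi_k}{z^j_k}\in[-\frac54,-\frac34]$. Give Player $k$ one additional decision $c_k\in\R$, with criterion
\[
\ip{Mu}u+c_1^2-c_2^2+2c_2\ip{\varphi_1}{u_1}+2c_1\ip{\varphi_2}{u_2}+2c_1 .
\]
The operator of this extension sends $(u,c)$ to
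\[
\big(Mu+(c_2\varphi_1,c_1\varphi_2),\ \ c_1+\ip{\varphi_2}{u_2},\ \ -c_2+\ip{\varphi_1}{u_1}\big).
\]
The role of $\cE$ is played by $\cE(u)+|c|^2$, and that of $\ip fv$ by $c_1$. Thus $\Delta\le1$.

Take $c=(1,1)$ and $u^N_k=\sum_{j\le N}z_k^j+t^N_kz_k^{N+1}$. Choose the numbers $t_k^N=O(N)$ so that the last two components above vanish. The first component tends to zero and $\cE(u^N)$ is bounded. So \eqref{null} holds for the extension, which gives $\Delta>0$.
\end{proof}

\begin{remark}
By \eqref{sep}, (IC) holds as soon as one player's problem is uniformly convex or uniformly concave. By Lemma \ref{codim}, uniformity on a subspace of finite codimension is enough. This recovers the equality of values in Zhang's theorem, since $M-R$ is compact for deterministic games.
\end{remark}

\section{An algebraic criterion for open-loop and closed-loop values}\label{s4}

We identify $\R^{m_k}$ with the corresponding subspace of $\R^{m_1+m_2}$. A \emph{cost-free} control of Player $k$ is a vector $\kappa\in\R^{m_k}$ with $R\kappa=0$ and $D\kappa=0$.

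\medskip\noindent
\textbf{(A3)} For each $k$ and $i$, the space $\cK_k(i)$ of cost-free controls does not depend on $t$. The restrictions of $B_k$ and $S_k^\top$ to $\cK_k(i)$ do not depend on $t$, and the first is injective. For some $\delta>0$,
\[
|R(t,i)v|+|D(t,i)v|\ge\delta\operatorname{dist}(v,\cK_k(i)),\qquad v\in\R^{m_k},\ \text{a.e. }t.
\]

If $B,D,S,R$ depend only on the regime, then (A3) just says that no nonzero $v\in\R^{m_k}$ is annihilated by all of $B$, $D$ and $R$. Under (UCC), Lemma \ref{source} shows that (A3) holds with $\cK_k(i)=\{0\}$. Define the \emph{bracket}
\[
\Lambda_i(\kappa_1,\kappa_2)=\ip{S_1^\top\kappa_1}{B_2\kappa_2}-\ip{B_1\kappa_1}{S_2^\top\kappa_2},\qquad\kappa_k\in\cK_k(i),
\]
with the coefficients evaluated in regime $i$.

\begin{theorem}\label{bracket}
Let (SCC) and (A3) hold. If $\rho_k(t)\perp\cK_k(\alpha(t))$ for $k=1,2$, then $V^\pm(x,i)$ are finite for all $(x,i)$. For the homogeneous game,
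\begin{equation}\label{identity}
\big\langle B_1\kappa_1,\,(P^+(i)-P^-(i))B_2\kappa_2\big\rangle=\Lambda_i(\kappa_1,\kappa_2),\qquad\kappa_k\in\cK_k(i).
\end{equation}
Moreover, the following are equivalent.
\begin{description}
\item[(i)] $\Lambda_i=0$ for every $i$.
\item[(ii)] (IC) holds for every initial regime.
\item[(iii)] For all inhomogeneous terms and all $(x,i)$, finite values $V^\pm(x,i)$ are equal.
\item[(iv)] The homogeneous game has a value at every $(x,i)$.
\item[(v)] The homogeneous game satisfies $V^+_{\rm cl}=V^-_{\rm cl}$ at every $(x,i)$.
\item[(vi)] For every $i$, $P^{\varepsilon_1,\varepsilon_2}(0,i)$ converges as $(\varepsilon_1,\varepsilon_2)\to(0,0)$.
\end{description}
\end{theorem}

\begin{proof}
\emph{Step 1: an estimate for one player.} Let $v\in\U_k$ and let $(X,Y,Z)$ solve \eqref{fbsde}. Let $v^\perp(t)$ be the component of $v(t)$ orthogonal to $\cK_k(\alpha(t))$. We claim that
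\begin{equation}\label{apriori}
\|X(T)\|+\|X\|+\|Dv\|+|Y(0)|+\|Y\|+\|Z\|+\|v^\perp\|\le K[v]_k .
\end{equation}
The first three terms are bounded by (SCC). By injectivity, there are matrices $\Pi_k(j)$ with $\Pi_k(j)B_k+S_k^\top=0$ on $\cK_k(j)$. The process $\widetilde Y=Y-\Pi_k(\alpha)X$ has Brownian integrand $\widetilde Z=Z-\Pi_k(\alpha)(CX+Dv)$, and its drift is
\[
-A^\top Y-C^\top Z-\Big(Q+\Pi_k(\alpha)A+\sum_j\pi_{\alpha j}\Pi_k(j)\Big)X-\big(S_k^\top+\Pi_k(\alpha)B_k\big)v^\perp .
\]
The cost-free part of $v$ does not appear in it. Since $Rv=Mv-B^\top Y-D^\top Z-SX$, assumption (A3) gives the pointwise bound
\begin{equation}\label{perp}
|v^\perp|\le K\big(|\widetilde Y|+|\widetilde Z|+|X|+|Dv|+|Mv|\big).
\end{equation}
The drift of $\widetilde Y$ obeys the same bound, and $|\widetilde Y(T)|\le K|X(T)|$. It\^o's formula for $e^{\mu t}|\widetilde Y|^2$, with $\mu$ large, now yields
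\[
|\widetilde Y(0)|+\|\widetilde Y\|+\|\widetilde Z\|\le K\big(\|X(T)\|+\|X\|+\|Dv\|+\|Mv\|\big)\le K[v]_k .
\]
Together with \eqref{perp}, this proves \eqref{apriori}. The assertion on finiteness follows from \eqref{lin}, \eqref{equiv} and Theorem \ref{gap}.

\emph{Step 2: (i) implies (ii).} For each $j$ we seek a matrix $\Pi(j)$, not necessarily symmetric, such that
\[
\Pi(j)^\top B_1+S_1^\top=0\ \text{ on }\cK_1(j),\qquad\Pi(j)B_2+S_2^\top=0\ \text{ on }\cK_2(j).
\]
These equations prescribe the bilinear form $\ip\xi{\Pi(j)\xi'}$ on $B_1\cK_1(j)\times\R^n$ and on $\R^n\times B_2\cK_2(j)$. The two prescriptions agree on $B_1\cK_1(j)\times B_2\cK_2(j)$ exactly when $\Lambda_j=0$. Hence $\Pi(j)$ exists.

Let $X_k$ be the state in \eqref{fbsde} for $v_k\in\U_k$. Then
\begin{align*}
\cC(v_1,v_2)=\E\ip{X_1(T)}{GX_2(T)}+\E\int_0^T\big[&\ip{X_1}{QX_2}+\ip{v_1^\perp}{R_{12}v_2^\perp}\\
&+\ip{S_1^\top v_1}{X_2}+\ip{X_1}{S_2^\top v_2}\big]dt .
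\end{align*}
Add the identity given by It\^o's formula for $\ip{X_1}{\Pi(\alpha)X_2}$. The last two integrands become
\[
\ip{(S_1^\top+\Pi^\top B_1)v_1^\perp}{X_2}+\ip{X_1}{(S_2^\top+\Pi B_2)v_2^\perp}.
\]
All other new terms are bounded bilinear expressions in $X_k$, $X_k(T)$ and $Dv_k$. So (IC) follows from \eqref{apriori}.

\emph{Step 3: an initial impulse.} Consider the homogeneous game. Fix a strategy $(\Theta_1,\nu_1)$, and let $H(x)\in(-\infty,\infty]$ be the supremum over $u_2$ of the criterion from $(x,i)$. Let $\kappa\in\cK_2(i)$, $\xi=B_2\kappa$ and $\eta=-S_2^\top\kappa$. Let $\tau_N$ be the minimum of $1/N$ and the first jump time of $\alpha$. Put
\[
v^N=-N\kappa\,\mathbf 1_{[0,\tau_N)},\qquad\chi^N(t)=\big(1-N(t\wedge\tau_N)\big)\xi .
\]
Let $X^N$ be the state starting at $\xi$ under the controls $(\Theta_1X^N,v^N)$. Since $Dv^N=0$, the difference $X^N-\chi^N$ solves a linear equation with zero initial value and forcing terms $(A+B_1\Theta_1)\chi^N$ and $(C+D_1\Theta_1)\chi^N$. The processes $\chi^N$ are uniformly bounded and tend to zero a.s.\ at each $t>0$. Dominated convergence gives
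\[
\E\sup_t|X^N-\chi^N|^2\to0,\qquad\|X^N(T)\|+\|X^N\|+\|\Theta_1X^N\|\to0 .
\]
Let $X$ be the state for a given pair $(x,u_2)$. Since $Rv^N=0$, replacing this pair by $(x+\xi,u_2+v^N)$ changes the criterion by
\[
2\E\int_0^T\ip{S_2^\top v^N}{X+X^N}\,dt+o(1)=\ip\eta{2x+\xi}+o(1).
\]
Thus $H(x+\xi)\ge H(x)+\ip\eta{2x+\xi}$. The same inequality for $(x+\xi,-\kappa)$ gives equality.

Now take the infimum over all strategies, or over those with $\Theta_1=0$. Both $V^+_{\rm cl}(\cdot,i)$ and $V^+(\cdot,i)$ are finite by Step 1 and \eqref{order}, and they satisfy \eqref{trans} with $(\xi_2,\eta_2)=(B_2\kappa_2,-S_2^\top\kappa_2)$. Symmetrically, both lower values satisfy \eqref{trans} with $(\xi_1,\eta_1)=(B_1\kappa_1,-S_1^\top\kappa_1)$. Since $\ip{\xi_1}{\eta_2}-\ip{\eta_1}{\xi_2}=\Lambda_i(\kappa_1,\kappa_2)$, Lemma \ref{shift} proves \eqref{identity} and (v)$\Rightarrow$(i).

Finally, (ii)$\Rightarrow$(iii) is Theorem \ref{minimax}, (iii)$\Rightarrow$(iv) follows from Step 1, and (iv)$\Rightarrow$(v) follows from \eqref{order}. Proposition \ref{limits} gives (iv)$\Leftrightarrow$(vi).
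\end{proof}

\section{Singularities of arbitrary order}\label{s5}

Without (SCC), a player may also be able to use derivatives of impulses at no cost. In this section the game is deterministic: $\dot X=AX+Bu+b$, the matrices are constant, $\U_k=L^2(0,T;\R^{m_k})$, and the inhomogeneous terms are nonrandom.

For a real rational matrix $F$, write $F^\sim(s)=F(-s)^\top$. We call $F$ \emph{proper} if it is bounded at infinity. With $H(s)=(sI-A)^{-1}B$, the Popov function is
\[
\Phi=H^\sim QH+SH+H^\sim S^\top+R .
\]
It is proper and $\Phi^\sim=\Phi$. In terms of its blocks, put
\[
N_1=\Phi_{11}+\Phi_{12}\Phi_{21},\qquad N_2=-\Phi_{22}+\Phi_{21}\Phi_{12}.
\]

\noindent\textbf{Condition (F).} There is a $K$ such that, for all large $|\omega|$ and all $v_k\in\mathbb C^{m_k}$,
\[
|v_1^*\Phi_{12}(\mathrm i\omega)v_2|^2\le K\,\big(v_1^*N_1(\mathrm i\omega)v_1\big)\big(v_2^*N_2(\mathrm i\omega)v_2\big).
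\]

\begin{theorem}\label{freq}
Consider a deterministic game with constant coefficients that satisfies (CC).
\begin{description}
\item[(i)] If (F) holds, then so does (IC). Hence finite values $V^\pm(x)$ are equal, for all $x$ and all inhomogeneous terms.
\item[(ii)] If the homogeneous game has a value at every $x$, then (F) holds.
\end{description}
\end{theorem}

\begin{proof}
Write $\partial=d/dt$ and
\[
\mathbf A=\begin{pmatrix}A&0\\-Q&-A^\top\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}B\\-S^\top\end{pmatrix},\quad
\mathbf J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad
\mathbf C=\mathbf B^\top\mathbf J .
\]
The equations in \eqref{fbsde} read $(\partial-\mathbf A)(X,Y)=\mathbf Bv$, and $Mv=\mathbf C(X,Y)+Rv$. Also $\Phi(s)=\mathbf C(s-\mathbf A)^{-1}\mathbf B+R$ and $\mathbf A^\top\mathbf J=-\mathbf{JA}$. We use the fact that any rational $F=F^\sim$ can be diagonalized as $E^\sim FE$, with $E$ invertible over $\R(s)$. This is the usual diagonalization of a Hermitian form.

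\emph{Step 1: a normal form.} We first show that $\Phi_{11}(\mathrm i\omega)\ge0$ for large $|\omega|$. Otherwise, diagonalization gives a rational vector $r$, with components only for Player 1, such that $d=r^\sim\Phi r$ is negative at $\mathrm i\omega$ for large $|\omega|$. After multiplying $r$ by a scalar polynomial, both $r$ and $(s-\mathbf A)^{-1}\mathbf Br$ are polynomial. For $\psi\in C_c^\infty(0,T)$, the control $v=r(\partial)\psi$ then produces a compactly supported pair $(X,Y)$, and
\[
\cE_1(v)=\int_0^T\psi\,d(\partial)\psi\,dt .
\]
This is negative for $\psi=\psi_0(t)\cos\omega t$ with $\psi_0\ne0$ and $\omega$ large, contradicting (CC). Similarly $\Phi_{22}(\mathrm i\omega)\le0$ for large $|\omega|$.

Choose invertible rational matrices $E_k$ with $E_k^\sim N_kE_k=\operatorname{diag}(d_{kj})$. Each $d_{kj}$ is even, and is nonnegative at $\mathrm i\omega$ for large $|\omega|$. Rescale the columns of $E_k$ by powers of $s$, so that each $d_{kj}$ either vanishes identically or has a finite positive limit at infinity. Call the index \emph{null} in the first case. Put $\Psi=E_1^\sim\Phi_{12}E_2$. Then (F) is equivalent to the statement
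\begin{equation}\label{test}
\Psi\text{ is proper, and its rows and columns with null index vanish.}
\end{equation}

\emph{Step 2: proof of (i).} Multiply each $E_k$ by $\chi(s)/(1+s)^{\deg\chi}$, choosing the monic real polynomial $\chi$ so that $\Psi$ and all $d_{kj}$ have no poles on the imaginary axis. They are then bounded there.

Let $\hat v$ be the Laplace transform of $v\in\U_k$. Impose the finitely many linear conditions
\[
\int_0^Te^{-t\mathbf A}\mathbf Bv\,dt=0,\qquad E_k^{-1}\hat v\text{ is entire}.
\]
The first makes $(X,Y)$ vanish at $0$ and at $T$, so $Mv$ has transform $\Phi\hat v$.

Let $\hat h_{kj}$ be a component of $E_k^{-1}\hat v$ with non-null index. For large $|\omega|$ we have $d_{kj}|\hat h_{kj}|^2\le\hat v^*N_k\hat v\le K|\hat v|^2$ at $\mathrm i\omega$. By the Paley--Wiener theorem, $\hat h_{kj}$ is the transform of some $h_{kj}\in L^2(0,T)$. Plancherel's identity and \eqref{test} give
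\[
[v_k]_k^2=\frac1{2\pi}\sum_j\int_\R d_{kj}(\mathrm i\omega)|\hat h_{kj}(\mathrm i\omega)|^2d\omega,\qquad
|\cC(v_1,v_2)|\le K\sum_{j,l}\|h_{1j}\|\|h_{2l}\|,
\]
where the sums run over non-null indices.

As a form on $L^2(0,T)$, the $j$th term of the first sum is $d_{kj}(\infty)\|h_{kj}\|^2$ plus a compact form. It is therefore coercive on a subspace of finite codimension. After finitely many further linear conditions on $v_1$ and $v_2$, the inequality in (IC) holds. Lemma \ref{codim} and Theorem \ref{minimax} complete the proof of (i).

\emph{Step 3: polynomial impulses.} Suppose that (F) fails. By \eqref{test}, there are columns $r_k$ of $E_k$ such that $r_k^\sim N_kr_k=O(1)$ and $r_1^\sim\Phi_{12}r_2$ has exact order $s^\nu$ with $\nu\ge1$. If the offending entry has a null index, we first multiply that column by a high power of $s$.

Replace $r_1$ by $s^{-\nu}r_1$ and $r_2$ by $s^{-1}r_2$. By Step 1, both $|\Phi r_k|^2$ and $|r_k^*\Phi r_k|$ are at most $Kr_k^*N_kr_k=O(\omega^{-2})$ at $\mathrm i\omega$. Let $p_k$ be the polynomial part of $r_k$. Since $r_k-p_k=O(s^{-1})$ and $\Phi$ is proper,
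\begin{equation}\label{poly}
\Phi p_k=O(s^{-1}),\qquad p_k^\sim\Phi p_k=O(s^{-2}),\qquad p_1^\sim\Phi p_2=cs^{-1}+O(s^{-2}),\quad c\ne0 .
\end{equation}
Polynomial division gives $\mathbf Bp_k=(s-\mathbf A)\mathbf q_k+\zeta_k$, with $\mathbf q_k$ polynomial and $\zeta_k=(\xi_k,\eta_k)\in\R^{2n}$. The first relation in \eqref{poly} implies
\[
\mathbf C\mathbf q_k+Rp_k=0,\qquad\Phi p_k=\mathbf C(s-\mathbf A)^{-1}\zeta_k .
\]
Transposing the division identity, we get
\begin{equation}\label{division}
p_k^\sim\mathbf C=\zeta_k^\top\mathbf J-\mathbf q_k^\sim\mathbf J(s-\mathbf A).
\end{equation}
Hence $p_k^\sim\Phi p_l=\zeta_k^\top\mathbf J(s-\mathbf A)^{-1}\zeta_l-\mathbf q_k^\sim\mathbf J\zeta_l$. Comparison with \eqref{poly} yields
\begin{equation}\label{residue}
\mathbf q_k^\sim\mathbf J\zeta_k=0,\qquad\ip{\xi_1}{\eta_2}-\ip{\eta_1}{\xi_2}=c\ne0 .
\end{equation}

\emph{Step 4: proof of (ii).} Fix $k$ and drop this index. Let $0\le\varrho\in C_c^\infty(0,1)$ have integral one, and put $\varrho_N(t)=N\varrho(Nt)$. Let $z=(z_X,z_Y)$ solve
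\[
(\partial-\mathbf A)z=-\zeta\varrho_N,\qquad z_X(0)=\xi,\quad z_Y(T)=Gz_X(T).
\]
The system is triangular, so $z(t)=\zeta\big(1-\int_0^t\varrho_N\big)+O(1/N)$ uniformly in $t$.

Put $v^N=-p(\partial)\varrho_N\in\U_k$. The pair $(X,Y)=z-\mathbf q(\partial)\varrho_N$ is the state and adjoint state for the control $v^N$ from the initial state $\xi$. It satisfies $\mathbf C(X,Y)+Rv^N=\mathbf Cz$. Integration by parts gives
\[
J^0(x+\xi;u+v^N)-J^0(x;u)=\ip{Y(0)}{2x+\xi}+\ip{\mathbf Cz}{2u+v^N}.
\]
Here $Y(0)\to\eta$ and $\|\mathbf Cz\|\to0$. By \eqref{division}, \eqref{residue} and $\zeta^\top\mathbf J\zeta=0$,
\[
\ip{\mathbf Cz}{v^N}=-\int_0^T\varrho_N\,p^\sim(\partial)\mathbf Cz\,dt=-\int_0^T\varrho_N\,\zeta^\top\mathbf Jz\,dt=O(1/N).
\]
The change in the criterion therefore tends to $\ip\eta{2x+\xi}$. The same argument applies to $-p$.

As in Step 3 of Theorem \ref{bracket}, it follows that $V^-$ satisfies \eqref{trans} for $k=1$, and $V^+$ satisfies it for $k=2$. By \eqref{residue} and Lemma \ref{shift}, they cannot be finite and equal everywhere.
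\end{proof}

\begin{remark}\label{scalar}
The test \eqref{test} takes finitely many operations on rational functions. For scalar controls, let $|\Phi_{11}|$, $|\Phi_{22}|$ and $|\Phi_{12}|$ have orders $\omega^{-2a}$, $\omega^{-2b}$ and $\omega^{-c}$ at infinity. Then (F) reads $c\ge\min(a,c)+\min(b,c)$. Equivalently,
\[
\min(a,b,c)=0\quad\text{or}\quad c\ge a+b .
\]
\end{remark}

\section{Stochastic games with definite control weights}\label{s6}

In a stochastic game $M-R$ need not be compact, even if $D=0$. We show that this invalidates Zhang's theorem.

\begin{theorem}\label{counter}
There is a homogeneous game with $n=6$ and bounded, time-dependent, regime-independent coefficients, satisfying
\[
D=0,\qquad S=0,\qquad R=\operatorname{diag}(I_3,-I_3),
\]
such that $V^\pm(x)$ are finite for every $x$, while $V^-(x^0)\le0<1\le V^+(x^0)$ for some $x^0$.
\end{theorem}

\begin{proof}
Let $T=2$. The state consists of $(x_k,y_k,z_k)$, $k=1,2$, and the controls are $u_k=(u_k^{(1)},u_k^{(2)},u_k^{(3)})$. On $[0,1]$ put
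\[
d(x_1,y_2,z_2)=u_1\,dt,\qquad d(x_2,y_1,z_1)=u_2\,dt .
\]
On $(1,2]$ write $s=t-1$ and define the bounded functions
\[
h=\exp(-s^{-5}),\qquad\beta=\sqrt{h'},\qquad\gamma=\sqrt{(h^2)'},\qquad\theta=2s^3/\sqrt5 .
\]
The dynamics on this interval are
\[
dx_k=\theta u_k^{(1)}dt,\qquad dy_k=\beta u_k^{(1)}dt,\qquad dz_k=\gamma u_k^{(2)}dt+\tfrac12\beta y_k\,dW .
\]
The criterion is
\begin{gather*}
J=\E\int_0^1\big(|u_1|^2-|u_2|^2\big)dt+j_1-j_2+2\E\int_1^2x_1x_2\,dt,\\
j_k=\E\Big[\int_1^2|u_k|^2dt-e^2z_k(2)^2\Big].
\end{gather*}

\emph{Step 1: the functional $j_k$.} Drop the index $k$. For $\delta>0$, It\^o's formula for $z^2/(h^2+\delta)$ gives
\begin{multline*}
\E\Big[\int_1^2|u^{(2)}|^2dt-\frac{z(2)^2}{e^{-2}+\delta}\Big]\\
=\E\int_1^2\Big[\Big(u^{(2)}-\frac{\gamma z}{h^2+\delta}\Big)^2-\frac{\beta^2y^2}{4(h^2+\delta)}\Big]dt-\frac{\E z(1)^2}\delta .
\end{multline*}
The square is annulled by a bounded feedback. Take the infimum over $u^{(2)}$, $u^{(3)}$ and $\delta$. We find that the infimum of $j$ over $(u^{(2)},u^{(3)})$ on $[1,2]$ is $-\infty$ unless $z(1)=0$ a.s. In that case it is
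\begin{equation}\label{hardy}
\E\int_1^2\Big(|u^{(1)}|^2-\frac{\beta^2y^2}{4h^2}\Big)dt .
\end{equation}
On $[1,2]$, the components $u^{(2)},u^{(3)}$ affect no other term of $J$. We draw three conclusions.

(a) If $(y(1),z(1))$ is not a.s.\ zero, the player can drive $j$ to $-\infty$ with $u^{(1)}=0$ on $[1,2]$, because $\int_0^1h'/h^2\,ds=\infty$.

(b) If $y(1)=z(1)=0$, then $j\ge0$. Indeed, in the variable $h$ the integral in \eqref{hardy} is $\int[(dy/dh)^2-y^2/(4h^2)]\,dh$, which is nonnegative by Hardy's inequality.

(c) Let $y(1)=z(1)=0$ and $\psi\in C_c^\infty(0,1)$. The control $u^{(1)}=(\sqrt h\,\psi)'/\beta$ gives
\[
y=\sqrt h\,\psi,\qquad\dot x=\psi+\tfrac25s^6\psi',
\]
and \eqref{hardy} equals $\frac15\int_0^1s^6|\psi'|^2ds$. Let $\varrho\in C_c^\infty(0,1)$ have integral one. The choice $\psi=-\varepsilon^{-1}\varrho(s/\varepsilon)$ costs $O(\varepsilon^3)$ and makes $x-x(1)\to-1$ in $L^2(1,2)$ as $\varepsilon\downarrow0$. The choice $\psi=\varepsilon^{-2}\varrho'(s/\varepsilon)$ costs $O(\varepsilon)$ and gives
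\[
x-x(1)=\varepsilon^{-1}\varrho(s/\varepsilon)+O(\varepsilon^4).
\]

\emph{Step 2: finiteness.} From any initial state, Player 1 can steer $(x_1,y_2,z_2)$ to zero at time $1$ and then use the zero control. The cross term vanishes, $j_1\le0$, and $j_2\ge0$ by (b). Thus $V^+<\infty$. Symmetrically, $V^->-\infty$.

\emph{Step 3: the gap.} Let $x^0$ have $x_1=1$ and all other coordinates zero.

Fix $u_2$, and let Player 1 use the zero control on $[0,1]$. Then $j_2\ge0$ by (b). Either (a) lets Player 1 drive $J$ to $-\infty$, or the first choice in (c) makes both $j_1$ and the cross term tend to zero. Hence $V^-(x^0)\le0$.

Now fix $u_1$ with $\sup_{u_2}J<\infty$, and let Player 2 use the zero control on $[0,1]$. Then $j_1\ge0$ and $x_2(1)=0$. By (a), $y_2(1)=z_2(1)=0$. Let Player 2 use the second choice in (c), multiplied by the $\mathcal F_1$-measurable factor $Nx_1(1)$. As $\varepsilon\downarrow0$, she can make $j_2$ tend to zero, while the cross term tends to $2N\,\E x_1(1)^2$. Since $N$ is arbitrary, $x_1(1)=0$ a.s. Therefore
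\[
J(x^0;u_1,0)\ge\E\int_0^1|u_1|^2dt\ge1,
\]
and $V^+(x^0)\ge1$.
\end{proof}

In this game, some values are infinite when play starts at time $1$. Every counterexample with definite weights and $D=0$ must have such a time.

\begin{proposition}\label{alltimes}
Let $D=0$, and let $R_{11}$ and $-R_{22}$ be uniformly positive definite. Suppose that the homogeneous game has finite upper and lower values from every initial time, state and regime. Then \eqref{cdre} is solvable on $[0,T]$, and the game has an open-loop saddle point at every $(x,i)$.
\end{proposition}

\begin{proof}
Since $R^{-1}$ is bounded, \eqref{cdre} is a locally Lipschitz differential equation. It suffices to show that a solution on $(\tau,T]$, $\tau\ge0$, stays bounded as $t\downarrow\tau$. Put $p(t)=\max_j|P(t,j)|$.

Fix $(x,i)$ and a control $u_1$ with $\sup_{u_2}J^0<\infty$ from $(\tau,x,i)$. Let Player 2 use zero on $[\tau,t]$, and her component of $-R^{-1}(B^\top P+S)X$ afterwards. Completing squares on $[t,T]$ gives
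\[
\E\ip{P(t,\alpha(t))X(t)}{X(t)}\le K,
\]
with $K$ independent of $t$. As $t\downarrow\tau$, we have $X(t)\to x$ in $L^2$ and $\alpha(t)\to i$ in probability. Hence $\ip{P(t,i)x}x\le K+o(1)p(t)$. The finite lower value gives the opposite bound.

Apply these bounds to every $i$, to the coordinate vectors and to their pairwise sums. We get $p(t)\le K+o(1)p(t)$, so $p$ is bounded and $P$ exists on $[0,T]$.

Finiteness also implies (CC). By \cite[Theorem 3.2]{WLZ}, condition (CC) and a solution of \eqref{cdre} with $(R+D^\top PD)^{-1}$ bounded yield an open-loop saddle point at every $(x,i)$.
\end{proof}

\section{Examples}\label{s7}

\begin{example}
Let $dX_k=(a_k(\alpha)X_k+u_k)\,dt+c_k(\alpha)X_k\,dW$ for $k=1,2$, and
\[
J=\E\Big[\int_0^T\big(X_1^2-X_2^2+2s_1(\alpha)u_1X_2+2s_2(\alpha)u_2X_1\big)dt+X_1(T)^2-X_2(T)^2\Big].
\]
Conditions (A3) and (SCC) hold, the latter with $\lambda=1$, and $\Lambda_i(1,1)=s_1(i)-s_2(i)$. By Theorem \ref{bracket}, both values are always finite. They agree at all $(x,i)$ if and only if $s_1(i)=s_2(i)$ in every regime.

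For $a_k=c_k=s_2=0$ and $s_1=1$, they can be computed directly. Against a given $u_1$, Player 2 approximates $X_2=u_1$ and $X_2(T)=0$. Against a given $u_2$, integration by parts shows that Player 1 approximates $X_1=u_2$ and $X_1(T)=-X_2(T)$. Solving the two remaining scalar control problems gives
\[
V^+(x)=x_1^2,\qquad V^-(x)=-2x_1x_2-\frac{2+\tanh T}{1+2\tanh T}\,x_2^2 .
\]
The off-diagonal entry of $P^+-P^-$ is $1$, in agreement with \eqref{identity}.
\end{example}

\begin{example}
Consider the deterministic game
\[
\ddot X_k=u_k,\qquad J=\int_0^T\big(X_1^2-X_2^2+2\dot X_1X_2\big)dt .
\]
We have $J\le\int_0^T(X_1^2+\dot X_1^2)\,dt$. If $X_2(T)=0$, then also
\[
J\ge-\int_0^T(X_2^2+\dot X_2^2)\,dt-2X_1(0)X_2(0).
\]
So both values are finite at every state. Here $S=0$, and the bracket of Section \ref{s4} vanishes. However, the orders in Remark \ref{scalar} are $(a,b,c)=(2,2,3)$. By Theorem \ref{freq}, the game has no value at some state. Thus (SCC) cannot be replaced by (CC) in Theorem \ref{bracket}.
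\end{example}

\end{document}
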